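\documentclass[reqno,12pt]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{rem}{Remark}[section]

\def\vr{\upsilon}
\def\eps{\varepsilon}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\cF{\mathcal{F}}
\def\Var{\mathrm{Var}}
\def\Ri{\mathrm{Ri}}

\begin{document}

\title{Optimal Betting: The Price of Bounded Fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a fixed fraction of wealth is staked on every bet, the variance of log-wealth grows linearly in time. For iid returns with Kelly fraction in $(0,1)$ and a finite third logarithmic moment of the gains, we show that an adaptive strategy keeps this variance bounded at every positive growth rate below the Kelly rate. The smallest long-run standard deviation compatible with a growth loss $\eps$ is $\vr^*/(2\eps)-K/\vr^*+o(1)$ as $\eps\to0$, where $\vr^*$ is the asymptotic variance of the Kelly strategy and $K$ is explicit. The lower bound covers all non-anticipating strategies without shorting or leverage, and a feedback version of the ridge strategy of Hakobyan and Lototsky attains both terms. We also find the sharp cost of fluctuations of order $n^{\beta}$, $0<\beta<1/2$, and, for geometric Brownian motion, explicit bounds at every positive growth rate below the Kelly rate.
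\end{abstract}

\maketitle

\section{Introduction}

A gambler who is offered the same favorable bet many times has to decide how much to stake. Kelly \cite{Kelly} proposed the fraction $f^*$ of the current wealth that maximizes the expected logarithmic return, and Breiman \cite{Breiman} showed that no use of the past leads to a larger long-term growth rate. The usual objection to this strategy is its risk, and the usual remedy is to stake a smaller constant fraction \cite{MZB}.

Hakobyan and Lototsky \cite{HL} analyze this remedy through the central limit theorem. If the returns are iid copies of $r$ and the fraction $f$ is constant, then the log-wealth after $n$ bets has mean $ng_r(f)$ and variance $n\vr_r(f)$, where
\[
g_r(f)=\bE\ln(1+fr),\qquad \vr_r(f)=\Var\big[\ln(1+fr)\big].
\]
They select $f$ by maximizing either the asymptotic Sharpe ratio $g_r/\sqrt{\vr_r}$ or the ridge coefficient $\Ri_r(f,\gamma)=g_r(f)-\gamma\vr_r(f)$. Every choice $f>0$ leaves fluctuations of order $\sqrt n$. They also exhibit a market with a mean-reverting price in which log-wealth minus a linear trend converges in distribution \cite[Example 4.6]{HL}. We ask whether the gambler can produce this behavior in an ordinary iid market, and at what cost.

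Earlier work on the trade-off between growth and variance typically restricts the strategies or fixes the horizon. Dinis, Unterberger and Lacoste \cite{DUL} prove lower bounds on the variance in horse races, for bets that are constant or depend on the last winner, and mention adaptive bets as a further problem. At one fixed horizon, mean-variance optimization of wealth amounts to tracking a target \cite{ZL}, which can improve substantially on constant proportions \cite{FV}. Dai, Jin, Kou and Xu \cite{DJKX} find time-consistent policies for the mean-variance criterion applied to the log-return. For sequential testing with a deadline, Taga, Oymak and Shekhar \cite{TOS} give conditions under which a bettor who is ahead of schedule should stake less than the Kelly fraction. In our problem a single strategy must keep the variance small at all large times, and we know of no earlier sharp bound under this requirement.

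Assume that $0<f^*<1$ and $\bE\ln^3(1+r^+)<\infty$, and write $g^*=g_r(f^*)$, $\vr^*=\vr_r(f^*)$. Let $S(g)$ be the infimum of the long-run standard deviation of log-wealth, with no normalization by $\sqrt n$, over all non-anticipating strategies with fractions in $[0,1]$ and growth rate at least $g$. Our main result, Theorem \ref{th:main}, is that $S(g)<\infty$ for $0<g<g^*$ and
\begin{equation}\label{main}
S(g^*-\eps)=\frac{\vr^*}{2\eps}-\frac{1}{\vr^*}\left(\frac{\vr_r'(f^*)^2}{2|g_r''(f^*)|}+\frac{\kappa^*}{3}\right)+o(1),\qquad \eps\to0+,
\end{equation}
where $\kappa^*$ is the third central moment of $\ln(1+f^*r)$. The strategy attaining \eqref{main} compares log-wealth with a line of slope $g$. At a large distance $z$ below the line, it stakes, to first order in $1/z$, the maximizer of $\Ri_r(\cdot,1/z)$. Thus the ridge coefficient reappears in the solution of a problem that does not mention it, with the risk aversion $\gamma$ set by the state.

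Under the same assumptions, Theorem \ref{th:power} shows that keeping the standard deviation asymptotically below $cn^\beta$, $0<\beta<1/2$, costs $\vr^*n^{1-\beta}/(2c(1-\beta))$ in expected log-wealth, to leading order. In particular, one strategy has growth rate $g^*$ and asymptotic variance zero, so the trade-off of \cite{HL} disappears on its own scale and is replaced by a finer one. Theorem \ref{th:moment} shows that, when $\ln(1+r)$ is integrable, the third moment is necessary for bounded variance with positive growth. For geometric Brownian motion, Theorems \ref{th:ct1} and \ref{th:ct2} give inequalities for every bounded strategy and every time, and bounds on $S(g)$ for all $g\in(0,g^*)$.

Several ideas come from queueing and control. If the gambler could discard all wealth above the line, the gap to the line would be the waiting time in a single-server queue. Then $\vr^*/(2\eps)$ would be Kingman's heavy traffic approximation \cite{Kingman}, and the moment identities we use are standard in that subject. The third moment condition is of the Kiefer--Wolfowitz type \cite{KW}. Optimality of reflection is classical in singular control \cite{Karatzas}; see \cite{CRT} for leading-order lower bounds in tracking problems with a given target. The coupling in Proposition \ref{pr:stab} is the order mixing argument of \cite{KS}, and the proof of Theorem \ref{th:ct1} uses an adjoint process in the manner of \cite{Bismut}. Our gambler cannot discard wealth and controls the whole distribution of each step. Moreover, variance is measured from the mean of log-wealth, which the strategy itself chooses and which need not be close to a line.

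Section \ref{sec:DT} treats discrete time and Section \ref{sec:CT} treats continuous time. We write $z^{\pm}=\max(\pm z,0)$ and use $\preceq$ for the usual stochastic order. The letter $C$ denotes a finite constant whose value can change.

\section{Discrete Time}\label{sec:DT}

\subsection{The Adaptive Model}
Let $\{\cF_n\}_{n\ge0}$ be a filtration such that $\cF_0$ carries a uniform random variable. Each return $r_n$ is $\cF_n$-measurable, is independent of $\cF_{n-1}$, and has the distribution of $r$. Except in Theorem \ref{th:moment}, we assume that
\begin{align}
\label{A1}&\bP(r\ge-1)=1,\quad \bP(r>0)>0,\quad \bP(r<0)>0;\\
\label{A2}&\bE\xi^3<\infty,\quad\text{where }\xi=\ln(1+r^+);\\
\label{A3}&g_r\text{ attains its maximum over $[0,1]$ at a point }f^*\in(0,1).
\end{align}

\begin{dfn}
A {\tt strategy} is a sequence of $\cF_{n-1}$-measurable random variables $f_n\in[0,1]$, $n\ge1$, such that the log-wealth $X_n=\sum_{k=1}^n\ln(1+f_kr_k)$ is square integrable for every $n$. Its {\tt shortfall} and {\tt standard deviation} are
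\[
D_n=ng^*-\bE X_n,\qquad s_n=\sqrt{\Var[X_n]}.
\]
The {\tt frontier} is the function
\begin{equation}\label{Sdef}
S(g)=\inf\Big\{\limsup_{n\to\infty}s_n:\ \limsup_{n\to\infty}\frac{\bE X_n}{n}\ge g\Big\},
\end{equation}
where the infimum is over all strategies.
\end{dfn}

Put $\ell(f)=g^*-g_r(f)$. By independence, $D_{n+1}-D_n=\bE\ell(f_{n+1})\ge0$. If $s_n=O(n^\beta)$ with $\beta<1/2$, then Chebyshev's inequality and the Borel--Cantelli lemma give
\begin{equation}\label{as}
(X_n-\bE X_n)/n\to0\quad\text{with probability one,}
\end{equation}
so expected and almost sure growth rates agree.

For $0<f<1$, we have
\begin{equation}\label{dom}
|\ln(1+fr)|\le\xi+|\ln(1-f)|,\qquad -\frac1{1-f}\le\frac{r}{1+fr}\le\frac1f.
\end{equation}
Hence $g_r$ and $\vr_r$ are continuous on $[0,1)$ and smooth on $(0,1)$. As in \cite[Proposition 2.1]{HL}, $g_r''(f)=-\bE[r^2/(1+fr)^2]<0$, and $\vr_r'(f)>0$ because it is twice the covariance of two strictly increasing functions of $r$. In particular, $g^*>0$ and $\vr^*>0$. Define
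\[
J=-g_r''(f^*),\quad a=\frac{\vr_r'(f^*)}{J},\quad \kappa^*=\bE\big(\ln(1+f^*r)-g^*\big)^3,\quad K=\frac{Ja^2}{2}+\frac{\kappa^*}{3}.
\]

Both halves of \eqref{main} come from the expected increment of a cube. With $\Delta_f=g^*-\ln(1+fr)$, let
\[
H(z,f)=\frac13\,\bE\big[(z+\Delta_f)^3-z^3\big]=z^2\ell(f)+z\vr_r(f)+z\ell^2(f)+\frac13\,\bE\Delta_f^3 .
\]
The first two terms on the right add up to $z^2\big(g^*-\Ri_r(f,1/z)\big)$, which is how the ridge coefficient enters.

\begin{prop}\label{pr:H}
Let $I=[f^*/2,(1+f^*)/2]$. Then
\[
\lim_{z\to+\infty}\Big(\min_{f\in I}H(z,f)-\vr^*z\Big)=\lim_{z\to+\infty}\Big(H\big(z,f^*-a/z\big)-\vr^*z\Big)=-K.
\]
\end{prop}

\begin{proof}
Write $f=f^*-u/z$. On $I$, the function $\ell$ is strongly convex, $\vr_r$ is Lipschitz, and $\bE\Delta_f^3$ is continuous. Therefore $H(z,f)-\vr^*z\ge c_0u^2-C|u|-C$ with $c_0>0$, while the value at $u=0$ is $-\kappa^*/3$. The minimum can thus be restricted to a bounded set of $u$. Uniformly on such a set,
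\[
H(z,f^*-u/z)-\vr^*z\to \frac{Ju^2}{2}-Jau-\frac{\kappa^*}{3}=\frac J2(u-a)^2-K. \qedhere
\]
\end{proof}

\subsection{Bounded Variance}
We start with a lower bound that holds on every time interval.

\begin{prop}\label{pr:low}
For every $\delta>0$ there is a constant $C$, depending only on $\delta$ and the distribution of $r$, with the following property. If a strategy satisfies $s_k\le s$ for $n_0\le k\le n$, then
\begin{equation}\label{low}
D_n-D_{n_0}\ge(n-n_0)\,\frac{\vr^*s-K-\delta}{2s^2+C}-C\sqrt{n-n_0}.
\end{equation}
\end{prop}

\begin{proof}
Only two moments of $X_k$ are under control, so we truncate the cube. Assume that $n>n_0$ and put $R=\sqrt{n-n_0}$. Let $\phi$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $\phi''(z)=2\min(z^+,R)$. It is convex, equals $z^3/3$ on $[0,R]$, and satisfies
\begin{equation}\label{phi}
0\le\phi(z)\le Rz^2,\qquad 0\le\phi'(z)\le z^2,\qquad 0\le\phi'''\le2\ \text{ a.e.}
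\end{equation}

We claim that there is a constant $A$, independent of $R$, such that
\begin{equation}\label{onestep}
\bE\phi(z+\Delta_f)-\phi(z)\ge\vr^*z-K-\frac\delta2-A\,\mathbf 1_{\{|z|\le A\}}-\frac{A(z^+)^2}{R}
\end{equation}
for all $z\in\bR$ and all $f\in[0,1]$ with $\ell(f)<\infty$. By convexity, the left side is at least $\phi'(z)\ell(f)\ge0$.

First let $0<z\le R/2$. If $f\notin I$, the left side is at least $z^2\inf_{[0,1]\setminus I}\ell$, and the infimum is positive. Let $f\in I$. By Taylor's formula, $\phi(z+y)-\phi(z)-z^2y-zy^2$ lies between $0$ and $y^3/3$, and it equals $y^3/3$ when $|y|\le z$. The left side of \eqref{onestep} is therefore at least
\[
H(z,f)-\tfrac13\,\bE\big[|\Delta_f|^3;\,|\Delta_f|>z\big].
\]
By \eqref{A2} and \eqref{dom}, the last expectation tends to zero as $z\to\infty$, uniformly in $f\in I$. Proposition \ref{pr:H} now gives $z_1\ge1+|K|/\vr^*$, independent of $R$, such that \eqref{onestep} holds for $z_1\le z\le R/2$ with any $A\ge0$. Take $A=2z_1(1+\vr^*+|K|)$. In each of the remaining cases, $z\le-z_1$, $|z|\le z_1$, and $z\ge\max(z_1,R/2)$, the right side of \eqref{onestep} is at most zero. This proves the claim.

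Next we randomize the origin to make the indicator in \eqref{onestep} negligible. Let $L=2A^2/\delta$, and let $b$ be uniform on $[s-L,s+L]$ and independent of all the $\cF_k$. Put
\[
Y_k=b+\bE X_k-X_k,\qquad d_k=D_{k+1}-D_k\ge0,\qquad M=2s^2+L^2 .
\]
For $n_0\le k\le n$,
\[
\bE Y_k=s,\qquad \bE Y_k^2\le M,\qquad A\,\bP(|Y_k-d_k|\le A)\le A^2/L=\delta/2.
\]
Since $Y_{k+1}=(Y_k-d_k)+g^*-\ln(1+f_{k+1}r_{k+1})$, we can apply \eqref{onestep} at $z=Y_k-d_k$, conditionally on $\cF_k$ and $b$. This gives
\[
\bE\phi(Y_{k+1})\ge\bE\phi(Y_k-d_k)+\vr^*(s-d_k)-K-\delta-AM/R.
\]
By convexity and \eqref{phi}, $\bE\phi(Y_k-d_k)\ge\bE\phi(Y_k)-Md_k$. Summing over $n_0\le k<n$ and using $\bE\phi(Y_n)\le RM$, we obtain
\[
(M+\vr^*)(D_n-D_{n_0})\ge(n-n_0)(\vr^*s-K-\delta)-(A+1)MR.
\]
If $\vr^*s\ge K+\delta$, this implies \eqref{low} with $C=\max(L^2+\vr^*,A+1)$. Otherwise the right side of \eqref{low} is negative and there is nothing to prove.
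\end{proof}

We turn to the construction. By the implicit function theorem, the maximizer of $\Ri_r(\cdot,\gamma)$ is $f^*-a\gamma+O(\gamma^2)$ for small $\gamma$. Accordingly, let $\bar z=\max(1,2a/f^*)$ and
\[
F(z)=\begin{cases}f^*-a/z,& z\ge\bar z,\\ (f^*-a/\bar z)\,e^{z-\bar z},& z<\bar z.\end{cases}
\]

\begin{dfn}
The {\tt ridge feedback} with rate $g\in(0,g^*)$ and initial gap $Z_0$ is the strategy $f_{n+1}=F(Z_n)$, where $Z_n=Z_0+gn-X_n$.
\end{dfn}

The gap is a Markov chain, which we call the $g$-chain:
\[
Z_{n+1}=T_g(Z_n,r_{n+1}),\qquad T_g(z,r)=z+g-\ln\big(1+F(z)r\big).
\]
The function $F$ is Lipschitz and increasing, with $0<F<f^*$ and $F'\le F$ a.e. Hence $F'r\le1+Fr$ for all $r\ge-1$, and so \emph{$T_g(z,r)$ is nondecreasing in both $z$ and $g$.}

Write $\eps=g^*-g$, $\eta(z)=T_g(z,r)-z$, and $h(z)=\ell(F(z))$. The function $h$ is positive and continuous, and it decreases from $g^*$ at $-\infty$ to $0$ at $+\infty$. Also,
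\begin{equation}\label{eta}
\bE\eta(z)=h(z)-\eps,\qquad \Var[\eta(z)]=\vr_r(F(z)),\qquad |\eta(z)|\le\bar\eta,
\end{equation}
where $\bar\eta=\xi+g^*+|\ln(1-f^*)|$ has a finite third moment. Let
\[
G(z)=\tfrac13\,\bE\big[|z+\eta(z)|^3-|z|^3\big].
\]
By Taylor's formula, with $C$ independent of $g$,
\begin{equation}\label{drift}
G(z)\le z|z|\big(h(z)-\eps\big)+C(1+|z|).
\end{equation}

\begin{prop}\label{pr:stab}
For every $g\in(0,g^*)$, the $g$-chain has a unique invariant distribution $\pi_g$. It has a finite second moment, and $\pi_g\preceq\pi_{g'}$ for $g\le g'<g^*$. If $Z_0$ is a median of $\pi_g$, then $Z_n$ converges to $\pi_g$ in distribution, together with its first two moments.
\end{prop}

\begin{proof}
The limits of $h-\eps$ at $-\infty$ and $+\infty$ are $g$ and $-\eps$. Thus \eqref{drift} gives $G(z)\le C_g-c_gz^2$ with $c_g>0$. For the chain started at $0$, summation yields $n^{-1}\sum_{k<n}\bE Z_k^2\le C_g/c_g$. The map $T_g$ is continuous in $z$, so the Krylov--Bogolyubov argument and Fatou's lemma produce an invariant distribution with a finite second moment.

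Let $g\le g'$, and let $Z$ be a $g$-chain and $Z'$ a $g'$-chain, each with a tight family of marginal distributions. We claim that
\begin{equation}\label{order}
\liminf_{n\to\infty}\big(\bP(Z_n\le y)-\bP(Z_n'\le y)\big)\ge0,\qquad y\in\bR.
\end{equation}
Run the chains with independent returns, and let $\tau=\inf\{n:Z_n\le Z_n'\}$. Switching to common returns after $\tau$ preserves both the marginal laws and the order. It is therefore enough to show that $\bP(\tau<\infty)=1$.

Fix $M>0$ and $r_0>0$ with $\bP(r\ge r_0)>0$. Put $\theta=\min\big(g,\ln(1+F(M)r_0)\big)$ and $k=\lceil 2M/\theta\rceil$. If $z\le y$, $y\ge M$ and $r\ge r_0$, then $T_g(z,r)\le y+g-\theta$. Hence $k$ returns of size at least $r_0$ take $Z$ from $(-\infty,M]$ to at most $M+k(g-\theta)\le kg-M$. On the other hand, $k$ negative returns take $Z'$ from $[-M,\infty)$ to at least $kg-M$. So on the event $A_n=\{Z_n\le M,\ Z'_n\ge-M\}$, the conditional probability of $\{\tau<\infty\}$ given the past is at least a positive number that does not depend on $n$. By L\'evy's zero-one law,
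\[
\bP(\tau<\infty)\ge\bP(A_n\text{ infinitely often})\ge\inf_n\bP(A_n).
\]
Tightness makes the right side tend to $1$ as $M\to\infty$, which proves \eqref{order}.

For stationary chains, \eqref{order} gives uniqueness and monotonicity of $\pi_g$. Now let $Z_0$ be a median of $\pi_g$, and let $\widetilde Z$ be a stationary $g$-chain driven by the same returns. The event $\{\widetilde Z_0\ge Z_0\}$ has probability at least $1/2$, is independent of $Z_n$, and implies $\widetilde Z_n\ge Z_n$. Therefore $\bP(Z_n>y)\le2\pi_g((y,\infty))$, and likewise $\bP(Z_n<y)\le2\pi_g((-\infty,y))$. Thus the $Z_n^2$ are uniformly integrable. Applying \eqref{order} to $Z$ and $\widetilde Z$ in both orders completes the proof.
\end{proof}

Denote the mean of $\pi_g$ by $\bar m(g)$ and its standard deviation by $\bar s(g)$.

\begin{thm}\label{th:main}
Assume \eqref{A1}--\eqref{A3}.
\begin{enumerate}
\item For every $g\in(0,g^*)$, the ridge feedback started at a median of $\pi_g$ has $X_n/n\to g$ with probability one and $s_n\to\bar s(g)$, and $X_n-gn$ converges in distribution. Moreover, $S(g)\le\bar s(g)<\infty$.
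\item As $\eps\to0+$, both $S(g^*-\eps)$ and $\bar s(g^*-\eps)$ are equal to
\[
\frac{\vr^*}{2\eps}-\frac{K}{\vr^*}+o(1).
\]
In addition, $\bar m(g^*-\eps)\sim\vr^*/(2\eps)$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (1) follows from $X_n=Z_0+gn-Z_n$, Proposition \ref{pr:stab}, and \eqref{as}. For part (2), fix $\delta>0$ and write $g=g^*-\eps$.

For the lower bound, let $s=\vr^*/(2\eps)-(K+2\delta)/\vr^*$ and suppose that $S(g)<s$. Then some strategy has $\liminf D_n/n\le\eps$ and $s_k\le s$ for all large $k$. Dividing \eqref{low} by $n$ and letting $n\to\infty$, we get
\[
2\eps s^2-\vr^*s+C\eps\ge-K-\delta.
\]
The left side tends to $-K-2\delta$ as $\eps\to0$. Hence $S(g)\ge s$ for all small $\eps$.

For the upper bound, we show that there is a constant $A$ such that
\begin{equation}\label{drift2}
G(z)\le-\eps z^2+(\vr^*+\eps^2)z-K+\delta+Ah(z)
\end{equation}
for all $z\in\bR$ and $0<\eps\le g^*/4$. Let $z>0$. We have $|y|^3=y^3+2(y^-)^3$ and $\eta(z)=\Delta_{F(z)}-\eps$. Also, $\bE\eta^2(z)\le\bE\Delta^2_{F(z)}+\eps^2$ and $\eta^3(z)\le\Delta^3_{F(z)}$. Expanding the cube,
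\[
G(z)\le H(z,F(z))-\eps z^2+\eps^2z+\tfrac23\,\bE[\bar\eta^3;\,\bar\eta>z].
\]
By Proposition \ref{pr:H}, \eqref{drift2} holds for $z\ge z_1$ with any $A\ge0$, where $z_1$ does not depend on $\eps$. If $z<0$ and $h(z)\ge3g^*/4$, then \eqref{drift} gives $G(z)+\eps z^2\le-g^*z^2/4+C(1+|z|)$. So, after increasing $z_1$, \eqref{drift2} also holds for $z\le-z_1$. On $[-z_1,z_1]$, the function $G$ is bounded above uniformly in $\eps$ and $h\ge h(z_1)>0$, so a large $A$ suffices.

Now take the chain from part (1). We have $\sum_{k<n}\bE G(Z_k)\ge-|Z_0|^3/3$. By Proposition \ref{pr:stab}, the integral of the right side of \eqref{drift2} with respect to $\pi_g$ is then nonnegative. Stationarity and \eqref{eta} give $\int h\,d\pi_g=\eps$. Writing $\bar m=\bar m(g)$, $\bar s=\bar s(g)$ and $m_*=(\vr^*+\eps^2)/(2\eps)$, we conclude that
\[
\eps(\bar s^2+\bar m^2)\le2\eps m_*\bar m-K+\delta+A\eps,
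\]
that is,
\begin{equation}\label{square}
\bar s^2+(\bar m-m_*)^2\le m_*^2-\frac{K-\delta}{\eps}+A.
\end{equation}
Consequently $\bar s\le\vr^*/(2\eps)-(K-\delta)/\vr^*+O(\eps)$. Since $S(g)\le\bar s$ and $\delta$ is arbitrary, both expansions follow. Finally, $\bar s\sim m_*$, and so \eqref{square} forces $\bar m\sim m_*$.
\end{proof}

\begin{rem}
Switching between the Kelly bet and cash cannot attain the second term. If $f_n\in\{0,f^*\}$ for all $n$, then the proof of Proposition \ref{pr:low} uses $H$ only through $H(z,f^*)=\vr^*z-\kappa^*/3$. The lower bound then holds with $\kappa^*/3$ in place of $K$, so it is larger by $Ja^2/(2\vr^*)>0$.
\end{rem}

The constants can be computed for the first two models of \cite{HL}.

\begin{exm}
In the {\tt simple Bernoulli model}, $\bP(r=1)=p\in(1/2,1)$ and $\bP(r=-1)=q=1-p$. With $\Lambda=\ln(p/q)$,
\[
f^*=p-q,\quad \vr^*=pq\Lambda^2,\quad \vr_r'(f^*)=\Lambda,\quad J=\frac1{4pq},\quad \kappa^*=-pq(p-q)\Lambda^3 .
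\]
Therefore
\[
S(g^*-\eps)=\frac{pq\Lambda^2}{2\eps}-2+\frac{(p-q)\Lambda}{3}+o(1).
\]
For $p=3/4$, the constant ridge strategy $f\approx0.2$ of \cite[Example 2.1]{HL} has growth rate about $0.08$ and variance about $0.03\,n$. The ridge feedback has bounded variance at every growth rate between $0$ and $g^*\approx0.13$.
\end{exm}

\begin{exm}
In the {\tt squared Cauchy model}, $r=\tan^2\Theta-1$ with $\Theta$ uniform on $(0,\pi/2)$. Here $\bE r=\infty$, but \eqref{A2} holds. We have $f^*=1/2$ and
\[
\ln(1+f^*r)=\ln2-2\ln(2\cos\Theta),\qquad \frac{r}{1+f^*r}=-2\cos2\Theta .
\]
The identity $\bE(2\cos\Theta)^t=\Gamma(1+t)/\Gamma^2(1+t/2)$ gives $g^*=\ln2$, $\vr^*=\pi^2/3$ and $\kappa^*=12\zeta(3)$. Also $J=2$, and $\vr_r'(f^*)=8\,\bE[\ln(2\cos\Theta)\cos2\Theta]=4$. Therefore
\[
S(\ln2-\eps)=\frac{\pi^2}{6\eps}-\frac{12\big(1+\zeta(3)\big)}{\pi^2}+o(1).
\]
\end{exm}

\subsection{Beyond Bounded Variance}
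Theorem \ref{th:main} implies that $S(g^*)=\infty$. The full Kelly rate becomes available when the standard deviation is allowed to grow like an arbitrarily small power of $n$.

\begin{thm}\label{th:power}
Assume \eqref{A1}--\eqref{A3}, and let $0<\beta<1/2$ and $c>0$. Every strategy with $\limsup s_n/n^\beta\le c$ satisfies
\begin{equation}\label{power}
\liminf_{n\to\infty}\frac{D_n}{n^{1-\beta}}\ge\frac{\vr^*}{2c(1-\beta)}.
\end{equation}
Conversely, there is a strategy with $\limsup s_n/n^\beta\le c$ for which $D_n/n^{1-\beta}$ converges to the right side of \eqref{power}.
\end{thm}

\begin{proof}
Fix $c'>c$ and an integer $N$. For large $n$ and $j=1,\dots,N$, apply Proposition \ref{pr:low} between the times $\lfloor(j-1)n/N\rfloor$ and $\lfloor jn/N\rfloor$, with $\delta=1$ and $s=c'(jn/N)^\beta$. Since $\sqrt n=o(n^{1-\beta})$, the sum of these inequalities gives
\[
\liminf_{n\to\infty}\frac{D_n}{n^{1-\beta}}\ge\frac{\vr^*}{2c'}\cdot\frac1N\sum_{j=1}^N\Big(\frac jN\Big)^{-\beta}.
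\]
Letting $N\to\infty$ and $c'\to c$ proves \eqref{power}.

For the converse, put $\eps_k=\min\big(g^*/4,\ \vr^*k^{-\beta}/(2c)\big)$ and $g_k=g^*-\eps_k$. Let $Z_0$ be $\cF_0$-measurable with distribution $\pi_{g_1}$, and define
\[
f_k=F(Z_{k-1}),\qquad Z_k=T_{g_k}(Z_{k-1},r_k),\qquad m_k=\bE Z_k .
\]
Then $X_n=Z_0+\sum_{k\le n}g_k-Z_n$. The variables $Z_0$ and $Z_1$ have the same distribution, and $g_k$ is nondecreasing. By induction, monotonicity of $T_g$ and $\pi_g$ gives
\[
Z_0\preceq Z_{n-1}\preceq Z_n\preceq\pi_{g_n},\qquad n\ge1.
\]
So $m_n$ is nondecreasing and, by Theorem \ref{th:main},
\begin{equation}\label{mom}
m_n\le(1+o(1))\,cn^\beta,\qquad \bE Z_n^2\le\bE Z_0^2+\int z^2\,d\pi_{g_n}=(2+o(1))\,c^2n^{2\beta}.
\end{equation}
It follows that $D_n=\sum_{k\le n}\eps_k+m_n-m_0$ has the required asymptotics.

It remains to bound $m_n$ from below. The sequence $\bE h(Z_k)$ is nonincreasing, and $\sum_{k<n}\bE h(Z_k)=D_n=o(n)$. Hence $\bE h(Z_k)\to0$, which means that $Z_k\to+\infty$ in probability. Then $\bE\vr_r(F(Z_k))\to\vr^*$. Also $\bE Z_k^-\to0$, because $Z_k^-\preceq Z_0^-$, and so $m_k\to\infty$. By \eqref{eta},
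\begin{align*}
\bE Z_{k+1}^2-\bE Z_k^2&\ge-2g^*\bE Z_k^--2\eps_{k+1}m_k+\bE\vr_r(F(Z_k))\\
&=\vr^*-2\eps_{k+1}m_k+o(1).
\end{align*}
Fix $\alpha\in(0,1)$ and sum over $\alpha n\le k<n$. Since $\bE Z_n^2=o(n)$, we get
\[
\liminf_{n\to\infty}2\eps_{\lceil\alpha n\rceil}m_n\ge\vr^*,\quad\text{that is,}\quad \liminf_{n\to\infty}\frac{m_n}{cn^\beta}\ge\alpha^\beta .
\]
Letting $\alpha\to1$ gives $m_n\sim cn^\beta$. By \eqref{mom}, $\Var[Z_n]\le(1+o(1))c^2n^{2\beta}$. To finish, note that $s_n\le\sqrt{\Var[Z_n]}+\sqrt{\Var[Z_0]}$.
\end{proof}

By \eqref{as}, this strategy has growth rate $g^*$ with probability one, and its asymptotic variance $\lim s_n^2/n$ is zero. Its asymptotic Sharpe ratio is therefore infinite, and its ridge coefficient is $g^*$ for every $\gamma$. These are the largest values the two criteria can take.

The analysis in \cite{HL} needs only two moments of $\ln(1+r)$. The next theorem shows that our third moment cannot be dropped. A gain of logarithmic size $y$ keeps log-wealth about $y$ above its mean for a time of order $y$, and so contributes order $y^3$ to the sum of the squared deviations.

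\begin{thm}\label{th:moment}
Assume \eqref{A1}, $\bE|\ln(1+r)|<\infty$, and $\bE\xi^3=\infty$. Then $S(g)=\infty$ for every $g>0$.
\end{thm}

\begin{proof}
Let $\nu=\bE|\ln(1+r)|$, $Y_k=X_k-\bE X_k$, and $\xi_k=\ln(1+r_k^+)$. For $f\in[0,1]$, we have $|\ln(1+fr)|\le|\ln(1+r)|$. Hence $g_r$ is continuous on $[0,1]$, $|g_r|\le\nu$, and
\[
|Y_j-Y_{j-1}|\le V_j,\quad\text{where } V_j=|\ln(1+r_j)|+\nu,\quad \bE V_j=2\nu .
\]
Suppose that, for some $g>0$ and $s<\infty$, a strategy has $s_k\le s$ for all $k$ and $\bE X_n\ge gn$ for infinitely many $n$. We consider only such $n$. Choose $f_0\in(0,1)$ with $g_r\le g/2$ on $[0,f_0]$. Then $\sum_{k\le n}\bP(f_k\ge f_0)\ge gn/(2\nu)$. Choose $M>0$ with $s^2/M^2\le g/(4\nu)$. By Chebyshev's inequality, the events $A_k=\{f_k\ge f_0,\ |Y_{k-1}|\le M\}\in\cF_{k-1}$ satisfy
\[
\sum_{k\le n}\bP(A_k)\ge\frac{gn}{4\nu}.
\]

Put $y_0=4(M+\nu+|\ln f_0|)$ and $N_k=\lfloor\xi_k/(16\nu)\rfloor$, and let
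\[
A_k'=A_k\cap\{y_0\le\xi_k\le16\nu n\}\cap\Big\{\sum_{j=k+1}^{k+N_k}V_j\le\frac{\xi_k}4\Big\}.
\]
By Markov's inequality, the last event has conditional probability at least $1/2$ given $\cF_k$. On $A_k'$, we have $1+f_kr_k\ge f_0(1+r_k)$, so $Y_k\ge3\xi_k/4$, and hence $Y_j\ge\xi_k/2>M$ for $k\le j\le k+N_k$. Since $A_k$ requires $Y_{k-1}\le M$, the intervals $[k,k+N_k]$ for which $A_k'$ occurs are disjoint. For $k\le n$, they lie in $[1,2n]$. Therefore
\[
2ns^2\ge\bE\sum_{j\le2n}Y_j^2\ge\frac{1}{64\nu}\sum_{k\le n}\bE[\xi_k^3;A_k']\ge\frac{gn}{512\nu^2}\,\bE\big[\xi^3;\ y_0\le\xi\le16\nu n\big].
\]
This fails for large $n$.
\end{proof}

\section{Continuous Time}\label{sec:CT}

Let $B$ be a standard Brownian motion on a stochastic basis, let $0<\mu\le\sigma^2$, and consider
\[
dW_t=f_tW_t(\mu\,dt+\sigma\,dB_t),\qquad W_0=1.
\]
A strategy is now any bounded progressively measurable process $f$, so shorting and leverage are allowed. We have $f^*=\mu/\sigma^2$, $g^*=\mu^2/(2\sigma^2)$ and $\vr^*=2g^*$. Define $D_t$, $s_t$ and $S(g)$ as before, with $X_t=\ln W_t$. Putting $u=f/f^*$ and measuring time in units of $1/\vr^*$, we can assume in the proofs that
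\begin{equation}\label{norm}
dX_t=\big(u_t-u_t^2/2\big)\,dt+u_t\,dB_t,\qquad g^*=1/2 .
\end{equation}

In this model the lower bound has explicit constants and follows $s_t$ however it oscillates.

\begin{thm}\label{th:ct1}
For every strategy and every $t>0$,
\[
D_t+\sqrt5\,s_t\ge g^*\int_0^t\frac{d\tau}{2+s_\tau}\qquad\text{and}\qquad D_t+s_t\ge g^*\int_0^t\frac{d\tau}{1+2s_\tau}.
\]
\end{thm}

\begin{proof}
We estimate $\bE[X_tw_t]$ for two weights $w_t\ge0$ with mean one. All processes below have locally bounded moments of every order, so the stochastic integrals have mean zero.

For the first inequality, let $\lambda_t=1/(2+s_t)$, which is a continuous non-random function. Let $Y_0$ be an independent exponential variable with mean one, and let $Y$ be the reflection at zero of
\[
Y_0-\int_0^t\lambda_\tau\,dB_\tau-\frac12\int_0^t\lambda_\tau^2\,d\tau .
\]
Up to a non-random time change, $Y$ is a reflected Brownian motion with unit variance and drift $-1/2$. The invariant distribution of that process is exponential with mean one \cite{Harrison}, so every $Y_t$ has this distribution. The weight $w=Y^2/2$ has mean $1$ and variance $5$. The reflection acts only when $Y=0$, and therefore
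\[
dw=\tfrac12\lambda^2(1-Y)\,dt-\lambda Y\,dB .
\]
By It\^o's formula, for almost every $t$,
\[
\frac{d}{dt}\bE[Xw]=\bE\Big[uY\Big(\frac Y2-\lambda\Big)-\frac{(uY)^2}{4}\Big]+\frac{\lambda^2}{2}\,\bE[X(1-Y)].
\]
The first expectation on the right is at most $\bE(Y/2-\lambda)^2=1/2-\lambda+\lambda^2$. The second is at most $s_t$ by the Cauchy--Schwarz inequality, because $1-Y$ has mean zero and variance one. Hence
\[
\frac{d}{dt}\bE[Xw]\le\frac12-\lambda+\frac{\lambda^2}{2}(2+s_t)=\frac12-\frac{1}{2(2+s_t)}.
\]
Now integrate and use $\bE[X_tw_t]\ge\bE X_t-\sqrt5\,s_t$.

For the second inequality, let $\lambda_t=1/(1+2s_t)$ and
\[
dw=\lambda^2(1-w)\,dt-\lambda w\,dB,\qquad w_0=1.
\]
The solution of this linear equation is positive and has mean one. Also, $\frac{d}{dt}\bE w^2=\lambda^2(2-\bE w^2)$, so that $\Var[w_t]\le1$. As before,
\begin{align*}
\frac{d}{dt}\bE[Xw]&=\bE\Big[w\Big((1-\lambda)u-\frac{u^2}2\Big)\Big]+\lambda^2\,\bE[X(1-w)]\\
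&\le\frac{(1-\lambda)^2}{2}+\lambda^2s_t=\frac12-\frac1{2(1+2s_t)},
\end{align*}
and $\bE[X_tw_t]\ge\bE X_t-s_t$.
\end{proof}

The optimal ridge strategy in this model is $f^*/(1+2\gamma)$; see \cite[Example 4.1]{HL}. We can now use it with $\gamma=1/Z_t$ exactly, where $Z_t=Z_0+gt-X_t$.

\begin{thm}\label{th:ct2}
Let $0<g<g^*$ and $x=g/(g^*-g)$. Then
\begin{equation}\label{two}
\max\Big(\frac x2,\ x-1\Big)\le S(g)\le\sqrt{x^2-2\big(\sqrt{1+x}-1\big)^2}.
\end{equation}
The lower bound is sharp at both ends: $S(g)\sim x/2$ as $g\to0$, and $S(g)=x-1+O(x^{-1/2})$ as $g\to g^*$. All the upper estimates use strategies with $0<f_t<f^*$.
\end{thm}

\begin{proof}
Let a strategy have $\liminf D_t/t\le g^*-g$ and $s=\limsup s_t<\infty$. Dividing the inequalities of Theorem \ref{th:ct1} by $t$ shows that both $2+s$ and $1+2s$ are at least $g^*/(g^*-g)=1+x$. This is the lower bound.

For the upper bounds we use the normalization \eqref{norm}, in which $\rho=2g=x/(1+x)$ and $\eps=1/2-g=1/(2+2x)$. Take $u_t=U(Z_t)$, where $U(z)=z^+/(z^++c)$ and $c\in\{1,2\}$. Then
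\[
dZ=\big(g-U(Z)+U^2(Z)/2\big)\,dt-U(Z)\,dB,\qquad Z_0>0 .
\]
The coefficients are Lipschitz. On $(0,\infty)$, the scale density is
\[
z^{2c(1-\rho)}\exp\big(\rho c^2/z+(1-\rho)z\big),
\]
which is not integrable at either end, and the speed density is proportional to
\[
p_c(z)=(z+c)^2\,z^{-2-2c(1-\rho)}\exp\big(-\rho c^2/z-(1-\rho)z\big).
\]
Thus $Z$ stays positive and is positive recurrent, and $Z_t$ converges in distribution to a variable $Z_\infty$ with density proportional to $p_c$ \cite[Chapter 23]{Kallenberg}. Solutions driven by the same $B$ stay ordered. If $Z_0$ is the median of $Z_\infty$, then the last step in the proof of Proposition \ref{pr:stab} shows that the $Z_t^2$ are uniformly integrable. Hence $\bE X_t/t\to g$ and $S^2(g)\le\Var[Z_\infty]$.

Let $c=2$, which is the ridge feedback, and put $V=Z_\infty+2$. In terms of $V$, the drift is $2V^{-2}-\eps$ and $U=1-2/V$. Integration by parts against $p_2$ gives, for every polynomial $\psi$,
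\[
\bE\Big[\big(2V^{-2}-\eps\big)\psi(V)+\tfrac12\big(1-2/V\big)^2\psi'(V)\Big]=0 .
\]
The choices $\psi=1,\ V,\ V^2$ yield, in turn,
\[
\bE V^{-2}=\frac{1}{4(1+x)},\qquad \bE V=x+2,\qquad \bE V^2=2(1+x)\big(x+4\,\bE V^{-1}\big).
\]
Since $\bE V^{-1}\le(\bE V^{-2})^{1/2}$, we obtain
\[
\Var[Z_\infty]\le x^2-2x-4+4\sqrt{1+x}=x^2-2\big(\sqrt{1+x}-1\big)^2 .
\]
This proves \eqref{two}. The bound equals $(x-1)^2+O(\sqrt x)$, which gives the statement for $g\to g^*$.

Finally, let $c=1$ and $\rho\le1/4$. The density of $Z_\infty/\rho$ is proportional to
\[
(1+\rho y)^2e^{-(1-\rho)\rho y}\,y^{2\rho-4}e^{-1/y}\le C(1+\sqrt y)\,y^{-4}e^{-1/y}.
\]
By dominated convergence, as $\rho\to0$, its variance tends to that of the density $y^{-4}e^{-1/y}/2$, which is $1/4$. Since $\rho\sim x$, this gives $S(g)\le(1+o(1))\,x/2$.
\end{proof}

Note that $x-1=\vr^*/\big(2(g^*-g)\big)-2$. This agrees with \eqref{main}, because here $g_r(f)$ is replaced by $f\mu-f^2\sigma^2/2$, $\vr_r(f)$ by $f^2\sigma^2$, and $\kappa^*$ by $0$.

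\begin{exm}
The {\tt half-Kelly} strategy $f=f^*/2$ has growth rate $3g^*/4$ and variance $g^*t/2$. For this growth rate, $x=3$. Whatever the values of $\mu$ and $\sigma$, the ridge feedback has limiting variance at most $7$, and no strategy has limiting variance below $4$. The advantage is a long-run one: the variance of half-Kelly exceeds $7$ once $g^*t>14$.
\end{exm}

\section{Conclusions and Further Directions}

Under \eqref{A1}--\eqref{A3}, fluctuations of order $\sqrt n$ are a consequence of betting a constant fraction. An adaptive gambler can make them bounded, and the asymptotic variance $\vr^*$ then measures the cost of doing so: the growth loss times the long-run standard deviation is at least $\vr^*/2$ in the limit of small loss. The ridge coefficient, together with the third moment $\kappa^*$, determines the next term.

We have not found the exact value of $S(g)$ at a fixed $g$, even for geometric Brownian motion. Definition \eqref{Sdef} ignores any finite initial period, and our strategies require the distribution of returns to be known. For dependent returns, such as the Markov, Vasicek and Heston models of \cite{HL}, we conjecture that the leading term of \eqref{main} persists, with $\vr^*$ replaced by the asymptotic variance of the state-dependent Kelly strategy when that variance is positive.

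\end{document}
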